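# How Long Must a Verifiable Predictor Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total computable predictor of about $n$ bits can learn, in the limit, every binary sequence of Kolmogorov complexity at most $n$. We ask how long its program must be if this ability is to be verified, with totality granted for free. Let $B(n)$ be the length of the longest finite output of a program of at most $n$ bits, halting or not. This function outgrows every function computable from the halting problem. We prove a lower bound of $B(n-O(1))$ for each sound $\Pi_2$ test, and hence for proofs in each $\Sigma_2$-sound, effectively axiomatised extension of Peano arithmetic. For large $n$, Peano arithmetic itself verifies a predictor of length at most $B(n)$. Outside one sparse set of values of $n$, the lower bound eventually holds with a constant that is independent of the test, and the exceptional set cannot be removed. Finally, for $\Delta^0_3$ success criteria that accept perfect prediction and ignore finitely many steps, Baire category decides whether verification has this cost or is possible with $n+O(\log n)$ bits.

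## 1 Introduction

How much longer does a general predictor become if we insist on knowing that it works? Solomonoff's method [16] learns every computable sequence, but it is not an algorithm. Legg [11] studied the set $P_n$ of total programs that eventually predict every sequence of complexity at most $n$. He proved that its simplest member has complexity between $n-O(1)$ and $n+O(\log n)$. He also proved that a fixed sound theory establishes no statement "$p\in P_n$" once $n$ is large, and suggested that very general predictors would have to be developed by experiment.

The statement "$p\in P_n$" makes two claims: that $p$ halts on all inputs, and that it learns. Suppose we are prepared to take the first on trust. Can the second be established, by proof or by experiment? We show that it can, but only for extremely long programs. With $B$ as in the abstract, the results are as follows.

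1. For all large $n$ there is a $p\in P_n$ of length at most $B(n)$ whose ability to learn is provable in Peano arithmetic (Theorem 3.3).
2. Suppose a $\Pi_2$ test $V$ is sound, meaning that every total program it accepts for level $n$ lies in $P_n$. Then each such program, together with any evidence submitted with it, is longer than $B(n-K(V)-O(1))$ (Theorem 4.3).
3. The term $K(V)$ can be deleted for all large $n$ outside a single sparse set, but not for all large $n$ (Theorems 5.3 and 5.5).
4. The lower bound persists if we only ask for a positive lower density of correct predictions. For upper density one, $n+O(\log n)$ bits suffice (Theorem 6.3).

These bounds concern the program that is submitted for verification. A shorter, unverifiable program might compute the same function. Corollary 4.5 treats a test for which this distinction disappears.

The closest work since [11] is by Shen [15]. He showed that a total function eventually exceeding all total functions of complexity at most $n$ needs $n+O(1)$ bits, and that one exceeding them everywhere needs $2^{n+O(1)}$ bits. He does not consider verification. Blum [6], Meyer [12] and Hartmanis [9] obtained non-recursive gaps in size between unrestricted programs and restricted or verified ones. Here totality is free, the task is a given learning problem, and the gap is determined up to a constant shift in $n$. The axioms needed to prove lower bounds on the complexity of strings were studied by Chaitin [7] and by Bienvenu et al. [5]. Like those papers and [11], we use an argument descended from Berry's paradox.

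## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. Numbers and tuples are identified with strings, and $O(\log x)$ means $O(\log(x+2))$. As in [11], we fix a monotone universal machine $U$, which reads input bits on demand and writes to a one-way output tape. It simulates any other such machine when a fixed prefix is placed before the input.

**2.1 Definition.** The run of $U$ on a string $q$ is **cut off** if $U$ asks for a bit beyond the end of $q$. The string is **proper** if $U$ reads all of it and is not cut off. Let $\ell_s(q)$ be the number of symbols printed in the first $s$ steps, and let $\ell(q)=\sup_s\ell_s(q)$.

For a sequence $\omega$, let $K(\omega)$ be the least length of a proper program printing $\omega$. For a string $x$, define $K(x)$ in the same way, with the program required to halt. The set $\mathcal C_n=\{\omega:K(\omega)\le n\}$ consists exactly of the infinite outputs of the strings in $\mathbb B^n$.

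**2.2 Definition.** A program $p$ is **total**, written $\mathrm{Tot}(p)$, if it returns a bit $p(x)$ for every string $x$. It **learns** $\omega$ if it returns a bit on every prefix of $\omega$ and $p(\omega_{1:k})=\omega_{k+1}$ for all large $k$. We write $\mathrm{Learn}(p,n)$ if $p$ learns every member of $\mathcal C_n$. The set $P_n$ consists of the total programs with this property.

Building a parameter $y$ into a fixed algorithm gives a program of length $|y|+O(\log|y|)$. We assume a standard machine, for which this construction and the simulations above are provably correct in Peano arithmetic, PA.

A *theory* is a computably enumerable extension of PA in the language of arithmetic. For set theory, take its arithmetical consequences. A theory is *$\Sigma_2$-sound* if all the $\Sigma_2$ sentences it proves are true. The sentence
$$\mathrm{Tot}(p)\rightarrow\mathrm{Learn}(p,n)\tag{1}$$
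is equivalent in PA to a $\Sigma_2$ sentence. Indeed, it says that either $p$ is not total, or $p$ returns a wrong bit only finitely often along the output of each $q\in\mathbb B^n$.

**2.3 Definition.** Put
$$B(m)=\max\{\ell(q):|q|\le m,\ \ell(q)<\infty\},$$
with $\max\varnothing=0$. Let $\hat K(y)$ be the least length of a proper program that prints an infinite list of strings, called **guesses**, all but finitely many of which equal $y$.

The nondecreasing function $B$ is a program-length version of Aaronson's beeping busy beaver [1]. See [2] for the corresponding functions for halting programs. The measure $\hat K$ is a variant of Schmidhuber's complexity for converging computations [14]. We need the following elementary facts.

**2.4 Lemma.**

*(a) If a partial function $f$ is computable from the halting problem, then $\hat K(f(v,y))\le K(v)+\hat K(y)+O(1)$ wherever $f$ is defined.*

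*(b) Every $t\in\mathbb N$ satisfies $t<B(\hat K(t)+O(1))$.*

*(c) If the run on a string of length at most $m$ is cut off, it prints fewer than $B(O(\log m))$ symbols.*

*(d) $\hat K(m,B(m))\le m+O(1)$.*

**Proof.** (a) Read and run a halting program for $v$, and then simulate a program producing guesses $y_s$ for $y$. For each $s$, run the algorithm for $f(v,y_s)$ for $s$ steps, using the first $s$ steps of an enumeration of the halting problem as the oracle. Print the result, or the empty string if there is none. These guesses converge to $f(v,y)$.

(b) On seeing a guess $t_s$, pad the output to length at least $t_s+1$. The final output is finite and longer than $t$.

(c) The greatest output length of such a run is computable from $m$ and the halting problem. Apply (a) and (b).

(d) By (c), for large $m$ we have $B(m)=\ell(b)$ for some proper $b$ with $|b|\le m$. Simulate $b$, and keep printing the numbers of bits it has read and written so far. This gives $\hat K(|b|,B(m))\le|b|+O(1)$. Now apply (a) with $v=m-|b|$, using $K(v)\le v+O(1)$. ∎

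It follows that $B$ eventually exceeds every total function computable from the halting problem. It also follows that every total computable $f$ satisfies
$$f(m,B(m))<B(m+O(1)).\tag{2}$$

## 3 Provable prediction of simple computable sequences

Our predictors follow whichever generator first continues the observed string. This device is familiar from inductive inference with a known bound on program size [8]. It may wait for ever on a string that no generator continues, so we add a rule for giving up.

**3.1 Definition.** A **deadline** is a decidable relation $D(k,s)$. On an input $x$ of length $k$, the program $p[n,D]$ does the following for $s=1,2,\ldots$

1. If within $s$ steps some $q\in\mathbb B^n$ prints a proper extension of $x$, it returns symbol $k+1$ of the output of the lexicographically first such $q$.
2. Otherwise, if $D(k,s)$ holds, it returns $0$.

The deadline is **safe for $q$ at $k$** if $D(k,s)$ implies $\ell_s(q)>k$ for every $s$.

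If for every $k$ some $s$ satisfies $D(k,s)$, then $p[n,D]$ is total.

**3.2 Lemma.** *Let $q\in\mathbb B^n$ have infinite output $\omega$. Then $p[n,D]$ halts on every prefix of $\omega$. It predicts $\omega_{k+1}$ correctly for all sufficiently large $k$ at which $D$ is safe for $q$. For primitive recursive $D$ this is provable in PA.*

**Proof.** On $\omega_{1:k}$ the program halts at the latest when $q$ has printed $k+1$ symbols.

An output other than $\omega$ extends only finitely many prefixes of $\omega$, and there are at most $2^n$ outputs. So for large $k$ any answer given by rule 1 is correct. If $D$ is safe for $q$ at $k$, then rule 1 applies whenever $D(k,s)$ holds, and rule 2 is not used.

The argument only takes the maximum of finitely many arithmetically defined bounds, which can be done in PA. ∎

Thus, to prove $\mathrm{Learn}(p[n,D],n)$, it suffices to prove that $D$ is *eventually safe*: safe at all large $k$ for every $q\in\mathbb B^n$ with infinite output.

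**3.3 Theorem.** *There are programs $p_{n,t}$ of length $O(\log n+\log t)$ such that PA proves $\mathrm{Learn}(p_{n,t},n)$ for all $n$ and $t$, and $p_{n,t}$ is total whenever $t\ge B(n)$. In particular, for all large $n$ there is a $p\in P_n$ with $|p|\le B(n)$ for which PA proves $\mathrm{Learn}(p,n)$.*

**Proof.** Let $p_{n,t}=p[n,D]$, where $D(k,s)$ says that every $q\in\mathbb B^n$ with $\ell_k(q)>t$ has $\ell_s(q)>k$.

If $q$ has infinite output, then $\ell_k(q)>t$ for all large $k$. So $D$ is eventually safe, provably in PA. If $t\ge B(n)$, then every $q$ with $\ell_k(q)>t$ has infinite output, so each $k$ has an $s$ with $D(k,s)$.

For the last claim take $t=B(n)$. ∎

Legg's incompleteness theorem therefore does not extend to the claim of learning alone. However, the total predictor just constructed is vastly longer than his. We now show that this is unavoidable.

## 4 Complexity of verification

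We use a generous notion of verification. A test may run for ever, may reject good predictors, and may behave arbitrarily on programs that are not total. It may also be handed a string $w$ of supporting evidence.

**4.1 Definition.** A **test** is a program $V$. It **accepts** $(p,w,n)$ if $V(p,w,n,i)$ halts for every $i$. When this computation halts, we say that **trial** $i$ is passed. The test is **sound** if $p\in P_n$ whenever $p$ is total and $(p,w,n)$ is accepted. Its **cost** is
$$L_V(n)=\min\{|p|+|w| : p\text{ is total and }V\text{ accepts }(p,w,n)\},$$
with $\min\varnothing=\infty$.

The acceptance conditions of tests are exactly the $\Pi_2$ conditions. They include having a proof of any length, surviving an infinite computable series of experiments, and being approved by a decision procedure with a halting oracle.

The next lemma diagonalises against the accepted predictors. The construction of hard sequences in [11, Theorem 6.1] defeats every predictor shorter than $L$, but needs their number, which takes about $L$ bits. To refute a test we need to defeat only one accepted predictor. For that it is enough to know $L$, and to know it only in the limit.

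**4.2 Lemma.** *Let $V$ be any test with $L_V(n)\le L$. Then there are a sequence $\omega$ with*
$$K(\omega)\le\hat K(V,n,L)+O(1)$$
*and an accepted triple $(p,w,n)$ such that $p$ is total, $|p|+|w|\le L$, and $p$ does not learn $\omega$.*

**Proof.** The generator of $\omega$ simulates a shortest program whose guesses $(V_s,n_s,L_s)$ converge to $(V,n,L)$. In round $k$ it has already printed $\omega_{1:k-1}$. It searches, by dovetailing, for some $s\ge k$ and a pair $(p,w)$ such that

- $|p|+|w|\le L_s$;
- $(p,w,n_s)$ passes the first $k$ trials of $V_s$;
- $p$ returns a bit on every string of length less than $k$.

The first pair found *wins* the round, and the generator prints $\omega_k=1-p(\omega_{1:k-1})$.

Every round ends, because a pair witnessing $L_V(n)\le L$ qualifies for all large $s$. So $\omega$ is infinite and has the stated complexity.

For large $k$, all guesses with $s\ge k$ are correct. From then on the winners satisfy $|p|+|w|\le L$, so one pair $(p,w)$ wins infinitely often. The triple $(p,w,n)$ then passes every trial of $V$, the program $p$ is total, and $p$ makes infinitely many errors on $\omega$. ∎

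**4.3 Theorem.** *There is a constant $c$ such that, for every sound test $V$ and every $n\ge K(V)+c$,*
$$L_V(n)>B(n-K(V)-c).$$

**Proof.** Put $m=n-K(V)-c$. A machine reading a shortest program for $V$ can count the bits it reads, so $v=(V,K(V),c)$ has complexity at most $K(V)+O(\log c)$. The triple $(V,n,B(m))$ is computable from $v$ and $(m,B(m))$. By Lemma 2.4(a) and (d),
$$\hat K(V,n,B(m))\le K(V)+m+O(\log c)=n-c+O(\log c).$$

If $L_V(n)\le B(m)$, Lemma 4.2 gives a total program, accepted for level $n$, that fails to learn a sequence of complexity at most $n-c+O(\log c)$. For a sufficiently large $c$, independent of $V$ and $n$, that sequence lies in $\mathcal C_n$. This contradicts soundness. ∎

The theorem cannot be extended to $\Sigma_2$ conditions. Condition (1) is one of these, and it holds for Legg's predictor of length $n+O(\log n)$.

For a theory $F$, let $L_F(n)$ be the least length of a total $p$ for which $F$ proves (1).

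**4.4 Corollary.** *For every $\Sigma_2$-sound theory $F$ there is a constant $c$ such that, for all large $n$,*
$$B(n-c)<L_F(n)\le B(n).$$

**Proof.** Searching for a proof of (1) in $F$ is a sound test. Apply Theorems 4.3 and 3.3. ∎

The same bound applies to a benchmark that looks only at predictions. On every output of an $n$-bit program, finite or infinite, Solomonoff's predictor makes at most $n$ errors. Consider asking this of a total program.

**4.5 Corollary.** *The shortest total program that makes at most $n$ errors on the output, finite or infinite, of every $q\in\mathbb B^n$ has length between $B(n-O(1))$ and $B(n+O(1))$.*

**Proof.** Let trial $i$ check the error bound on the strings printed within $i$ steps. This is a sound test, which gives the lower bound.

For the upper bound, store $\ell(q)$ for all $q\in\mathbb B^n$. With this table we can compute which outputs properly extend the observed string, and take a majority vote among their programs, as in [4]. Each error at least halves the number of voters, so there are at most $n$ errors. The length of this predictor is bounded by a computable function of $n$ and $B(n)$, and (2) applies. ∎

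## 5 The limits of stronger axioms

We first return to the full statement "$p\in P_n$". Chaitin's unprovable statements "$K(x)>n$" have true instances that are $\Pi_1$ sentences of length $O(n)$, so short axioms of a simple form overcome his theorem. Legg's theorem survives far larger additions.

**5.1 Corollary.** *For every $\Sigma_2$-sound theory $F$ there is a constant $c$ such that the following holds for all large $n$. The theory $F$, together with all true $\Pi_2$ sentences of length at most $B(n-c)$, proves no statement "$p\in P_n$". On the other hand, adding one true $\Pi_2$ sentence of length at most $B(n+c)$ suffices to prove such a statement.*

**Proof.** For the second claim, add $\mathrm{Tot}(p_{n,B(n)})$ and use (2).

For the first, let $w$ be a finite list of $\Pi_2$ sentences. Let $u_{w,n}$ be the program that searches for a proof in $F+w$ of some statement "$p\in P_n$", and then runs that $p$ on its input. Let $V$ accept exactly the triples $(u_{w,n},w,n)$ in which every sentence of $w$ is true. This is a $\Pi_2$ condition.

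For such $w$ the theory $F+w$ is $\Sigma_2$-sound, because an implication from a $\Pi_2$ sentence to a $\Sigma_2$ sentence is $\Sigma_2$. So it proves (1) only when (1) is true. It also proves $\mathrm{Tot}(p)$ only when this is true, since each instance of totality is $\Sigma_1$. Hence $u_{w,n}\in P_n$ if the search succeeds, and otherwise $u_{w,n}$ is not total. Thus $V$ is sound.

Now let $w$ list the true $\Pi_2$ sentences of length at most $B(n-c)$, where $n\ge2c$. By (2),
$$|u_{w,n}|+|w|<B(n-c+O(1)),$$
with the $O(1)$ term independent of $c$. For large $c$, Theorem 4.3 shows that the search cannot succeed. ∎

For Corollary 4.4, $\Sigma_2$-soundness is exactly the hypothesis needed.

**5.2 Lemma.** *If a theory $F$ is not $\Sigma_2$-sound, then for every $n$ there is a $p\in P_n$ of length at most $n+O(\log n)$ for which $F$ proves $\mathrm{Learn}(p,n)$.*

**Proof.** Let $F$ prove the false sentence $\exists i\,\forall u\,\neg\theta(i,u)$, where $\theta$ is bounded. As in [11, Lemma 4.2], store the number $h$ of strings in $\mathbb B^n$ with infinite output. Let $D(k,s)$ say that at least $h$ strings $q\in\mathbb B^n$ have $\ell_s(q)>k$, and that every $i\le k$ has some $u\le s$ with $\theta(i,u)$.

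In truth, every $k$ has such an $s$, and $D$ is safe for all generators of infinite sequences once $k\ge B(n)$. So $p[n,D]\in P_n$. Meanwhile $F$ proves that for large $k$ no $s$ satisfies $D(k,s)$, and hence that $D$ is eventually safe. ∎

The constant in Corollary 4.4 depends on the theory. One might therefore hope that ever stronger theories keep an ever larger lead over PA. For nearly all $n$ they do not. The reason is that $B(m)$ reveals which tests have made mistakes at levels somewhat below $m$, so a generator can attack all the remaining tests at once.

**5.3 Theorem.** *Let $\beta:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There are a constant $c$ and a set $E$, with $|E\cap[1,N]|\le\beta(N)$ for all large $N$, such that every sound test $V$ satisfies*
$$L_V(n)>B(n-c)$$
*for all but finitely many $n\notin E$.*

**Proof.** Effectively list all tests as $V_1,V_2,\ldots$ Let $\Phi(e,i,L)$ say that $V_e$ accepts some $(p,w,i)$ with $|p|+|w|\le L$, where $p$ is total and errs infinitely often on the output of some $q\in\mathbb B^i$. Say that $e$ *fails at* $i$ if $\Phi(e,i,B(i))$ holds. Let $i_e$ be the least such $i$, or $\infty$ if there is none. Sound tests have $i_e=\infty$.

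We first show that old failures can be detected. The condition $\Phi$ is a finite disjunction of $\Pi_2$ conditions, so it can be written uniformly as $\forall j\,\exists s\,\theta(e,i,L,j,s)$ with $\theta$ decidable. Let $g(e,i,L)$ be the least $j$ for which no such $s$ exists. This partial function is computable from the halting problem. By Lemma 2.4 and $K(e)\le e+O(1)$, there is a constant $c_1$ such that
$$g(e,i,B(i))<B(i+e+c_1)$$
whenever $e$ does not fail at $i$.

For $i\le m-e-c_1$, it follows that $e$ fails at $i$ if and only if
$$\forall j<B(m)\ \exists s\ \theta(e,i,B(i),j,s).$$
Given $B(m)$, a halting oracle finds $B(i)$, since this is the largest value $\ell(q)\le B(m)$ with $|q|\le i$. It can then decide the displayed condition.

Put $\gamma(n)=\lfloor\beta(n)^{1/3}\rfloor$. For $n\ge c$ let $m=n-c$ and
$$A_n=\{e\le\gamma(n):i_e>m-e-c_1\}.$$
By the above, one algorithm with a halting oracle computes $A_n$ from $c$ and $(m,B(m))$.

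Let $T_n$ be the test whose trial $j$ is passed when the first $j$ trials of some $V_e$ with $e\in A_n$ are passed. As $A_n$ is finite, $T_n$ accepts exactly the triples accepted by one of these tests. Lemma 2.4 gives
$$\hat K(T_n,n,B(m))\le n-c+O(\log c).$$
Fix $c$ so large that any sequence supplied by Lemma 4.2 for this triple lies in $\mathcal C_n$.

Let $E$ be the set of $n\ge c$ for which some $e\in A_n$ has $i_e\le n$. A given $e$ can put $n$ into $E$ only if $i_e\le n<i_e+e+c_1+c$. Therefore
$$|E\cap[1,N]|\le\gamma(N)\bigl(\gamma(N)+c_1+c\bigr)\le\beta(N)$$
for large $N$.

Finally, let $V_e$ be sound, and let $n\ge c$ satisfy $\gamma(n)\ge e$. Then $e\in A_n$. If $L_{V_e}(n)\le B(m)$, Lemma 4.2 applies to $T_n$. It gives a total $p\notin P_n$ and a string $w$, with $|p|+|w|\le B(m)\le B(n)$, such that $(p,w,n)$ is accepted by some $V_{e'}$ with $e'\in A_n$. Then $e'$ fails at $n$, so $n\in E$. ∎

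In particular, every $\Sigma_2$-sound theory satisfies $L_F(n)>L_{\mathrm{PA}}(n-c)$ for all large $n\notin E$, with the same $c$ and $E$.

To show that exceptions do occur, we count the generators that fall silent late. Define
$$r(m,a)=\bigl|\{q\in\mathbb B^{m+a}:B(m)<\ell(q)<\infty\}\bigr|.$$
What matters in the next bound is that it does not grow with $m$.

**5.4 Lemma.** *For all large $m$ and all $1\le a\le m$, we have $r(m,a)\le2^{a+O(\log a)}$.*

**Proof.** By Lemma 2.4(c), none of the counted strings is cut off. Each therefore extends a proper program with the same output, whose length is $m+i$ for some $1\le i\le a$. Let $r_i$ be the number of proper programs of length $m+i$ with finite output longer than $B(m)$. Then $r(m,a)=\sum_i2^{a-i}r_i$, and it suffices to prove $r_i\le2^{i+O(\log i)}$.

Let $\mu_k$ be the fraction of the strings in $\mathbb B^k$ that $U$ reads completely. These numbers are nonincreasing, and uniformly computably approximable from below. A completely read string is either proper, or both its one-bit extensions are read completely. Hence the number of proper programs of length $k$ is $\pi_k=2^k(\mu_k-\mu_{k+1})$.

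Consider a machine that first reads a description of a number $j$, and sets $k=j$ and $v$ to the empty string. Whenever it discovers that the binary fraction $0.v$ is less than $\mu_{k+1}$, it appends a new input bit to $v$ and increases $k$ by one. Throughout, it prints the current pair $(k,v)$ as its guess.

Suppose that $|v|=k-j$ and
$$\mu_{k+1}\le0.v<\mu_k.\tag{3}$$
The machine reads all of $v$, since a prefix $v'$ of length $k'-j<k-j$ has $0.v'\le 0.v<\mu_k\le\mu_{k'+1}$. By (3) it reads no further. So
$$\hat K(k,v)\le k-j+O(\log j).$$
As $v$ ranges over the solutions of (3), the integer $\rho=2^k(0.v-\mu_{k+1})$ ranges over all the members of $[0,\pi_k)$ in one residue class modulo $2^j$.

Assume $r_i\ge1$, and take $k=m+i$ and $j=\lfloor\log_2r_i\rfloor\le k$. Rank the proper programs of length $k$ by decreasing output length, starting from rank $0$. Those counted by $r_i$ occupy at least $2^j$ consecutive ranks. One of these ranks is therefore the value $\rho$ of some solution $v$.

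The output length $t$ at that rank is the least number such that at most $\rho$ proper programs of length $k$ print more than $t$ symbols. A halting oracle computes it from $(k,v)$. By Lemma 2.4,
$$B(m)<t<B(m+i-j+O(\log j)).$$
Since $B$ is nondecreasing, $j\le i+O(\log i)$. ∎

**5.5 Theorem.**

*(a) For all large $n$ and all $1\le a\le n/2$, there is a true sentence $\varphi$ with $K(\varphi)\le a+O(\log n)$ and $L_{\mathrm{PA}+\varphi}(n)\le B(n-a)$.*

*(b) For every $a\ge1$, there is a true sentence $\varphi$ such that $L_{\mathrm{PA}+\varphi}(n)\le B(n-a)$ for infinitely many $n$.*

**Proof.** Put $m=n-a$, $t=B(m)$ and $R=r(m,a)$. Choose $b$ with $|b|\le m$ and $\ell(b)=t$. Let $D(k,s)$ say that $\ell_k(b)\le t$, and that at most $R$ strings $q\in\mathbb B^n$ satisfy
$$\ell_k(q)>t\quad\text{and}\quad\ell_s(q)\le k.\tag{4}$$
For fixed $k$ and large $s$, only strings counted by $r(m,a)$ satisfy (4). So $p=p[n,D]$ is total. Its length is $O(n+\log t)$, which is at most $B(m)$ when $n$ is large and $m\ge n/2$.

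We claim that PA proves $\mathrm{Learn}(p,n)$ from the sentence "$r(m,a)\ge R$". In this sentence $m$, $a$ and $R$ are numerals, while $B(m)$ enters only through its arithmetical definition. PA proves $\ell(b)\ge t$ by exhibiting the computation, and then argues by cases.

- If $\ell(b)>t$, then for large $k$ no $s$ satisfies $D(k,s)$. So $D$ is eventually safe.
- If $\ell(b)=t$, then $t\le B(m)$. By the added sentence, at least $R$ strings in $\mathbb B^n$ have finite output longer than $t$. For large $k$ they all satisfy (4), whatever $s$ is. A string $q$ with infinite output also has $\ell_k(q)>t$ for large $k$, so $D(k,s)$ forces $\ell_s(q)>k$. Again $D$ is eventually safe.

The claim now follows from Lemma 3.2. Taking this sentence as $\varphi$ proves (a), by Lemma 5.4.

For (b), fix $a$. By Lemma 5.4, $R_0=\liminf_m r(m,a)$ is finite. For a suitable $m_0$, the sentence
$$\varphi:\quad\forall m\ge m_0\ \ r(m,a)\ge R_0$$
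is true. The claim applies at each of the infinitely many large $m$ with $r(m,a)=R_0$. ∎

Part (a) shows that the term $K(V)$ in Theorem 4.3 is optimal up to $O(\log n)$ in the stated range. Part (b) shows that the set $E$ in Theorem 5.3 must be infinite, however large $c$ is.

## 6 Weaker notions of prediction

Perhaps short predictors can be verified if we ask less of them. The *score* of $p$ on $\omega$ is the sequence whose $k$th bit is $1$ if $p(\omega_{1:k-1})=\omega_k$, and $0$ otherwise.

**6.1 Definition.** A **criterion** is a set $W\subseteq\mathbb B^\infty$ that contains $111\ldots$ and is closed under changing finitely many bits. A test is **$W$-sound** if every total program it accepts for level $n$ has its score in $W$ on every member of $\mathcal C_n$.

By the topological zero–one law [10, Theorem 8.47], a Borel set closed under finite changes is either meagre or comeagre. We also need an effective form of the standard description of meagre sets by blocks [3]. The classes $\Pi^0_3$ and $\Delta^0_3$ below are the effective ones.

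**6.2 Lemma.** *Let $X$ be a meagre $\Pi^0_3$ set closed under finite changes. There are a computable partition of the positions into consecutive finite blocks $I_1,I_2,\ldots$ and a computable sequence $z$ such that no member of $X$ agrees with $z$ on infinitely many blocks.*

**Proof.** Write $X=\bigcap_i\bigcup_l G_{i,l}$, with the $G_{i,l}$ uniformly effectively closed. If for every $i$ the interiors of the $G_{i,l}$ had dense union, $X$ would be comeagre, contrary to Baire's theorem. So there are an $i$ and a nonempty string $x$ such that every $G_{i,l}$ is nowhere dense among the extensions of $x$.

Let $I_1$ be the first $|x|$ positions, and let $z$ equal $x$ there. Suppose that $I_1,\ldots,I_{j-1}$ cover $k$ positions. Search for a nonempty string $y$ such that, for every $u\in\mathbb B^k$ extending $x$, no extension of $uy$ lies in $G_{i,1}\cup\dots\cup G_{i,j}$. Such a $y$ exists, as one sees by treating the finitely many $u$ in turn. By compactness the condition is computably enumerable, so the search ends. Let $I_j$ be the next $|y|$ positions, and let $z$ equal $y$ there.

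If a sequence agrees with $z$ on infinitely many blocks, replace its first $|x|$ bits by $x$. The result lies in no $G_{i,l}$, so neither it nor the original sequence belongs to $X$. ∎

**6.3 Theorem.** *Let $W$ be a criterion.*

*(a) Suppose $W$ is meagre and $\Pi^0_3$. Then there is a constant $c$ such that $L_V(n)>B(n-K(V)-c)$ for every $W$-sound test $V$ and every $n\ge K(V)+c$. Some $W$-sound test has cost at most $B(n)$ for all large $n$.*

*(b) Suppose $W$ is $\Delta^0_3$ and not meagre. Then some $W$-sound test, whose acceptance condition is decidable, has cost at most $n+O(\log n)$.*

**Proof.** (a) Apply Lemma 6.2 to $W$, and change round $j$ of Lemma 4.2 as follows. The winner must return a bit on all strings of length less than $\max I_j$. The generator then chooses the symbols in $I_j$ one at a time, so that the winner's score agrees with $z$ on that block.

A pair that wins infinitely often is again accepted, and its program is total. Its score is outside $W$. The proof of Theorem 4.3 now applies, with a constant depending on $W$. The upper bound follows from Theorem 3.3, since every sound test is $W$-sound.

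(b) The complement of $W$ is meagre and $\Pi^0_3$. By Lemma 6.2, there are blocks $I_j$ and a sequence $z$ such that agreement with $z$ on infinitely many blocks implies membership in $W$. We use a finite version of the "fireworks" argument described in [13].

For $q\in\mathbb B^n$, put $j_0(q)=1$. Let $j_{i+1}(q)$ be the least $j>j_i(q)$, if there is one, with $\ell_j(q)\ge\max I_{j_i(q)}$. Given $q$ and $j$, we can decide whether $j=j_i(q)$ for some $i$, and find that $i$. If $q$ has infinite output, all the $j_i(q)$ are defined. Otherwise there is a last index $i(q)$, and $q$ completes the block $I_{j_i(q)}$ for every $i<i(q)$.

Fix a residue $\rho$ modulo $2^{n+1}$. Say that $q$ *claims* the blocks $I_{j_i(q)}$ with $i\equiv\rho$. Let $D(k,s)$ say that every $q$ claiming the block that contains position $k+1$ has $\ell_s(q)>k$. On an input of length $k$, let $p'_{n,\rho}$ return the answer of $p[n,D]$, inverted if $z_{k+1}=0$.

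A string $q$ with infinite output $\omega$ claims infinitely many blocks, and $D$ is safe for $q$ throughout each of them. By Lemma 3.2, the score of $p'_{n,\rho}$ on $\omega$ agrees with $z$ on all but finitely many of these blocks. It therefore lies in $W$, for every choice of $\rho$. So the test that accepts, for level $n$, exactly the programs $p'_{n,\rho}$ is decidable and $W$-sound.

At most $2^n$ residues are of the form $i(q)$ for a string $q$ with finite output. For any other $\rho$, each claimed block is completed by all its claimants, and $p'_{n,\rho}$ is total. Its length is $n+O(\log n)$. ∎

For example, let $\alpha_k$ be the fraction of correct predictions among the first $k$. The criterion $\liminf\alpha_k>0$ is meagre and $\Sigma^0_2$, so it is as costly to verify as perfect learning, up to a constant shift in $n$. The criterion $\limsup\alpha_k=1$ is comeagre and $\Pi^0_2$, so it can be verified for a total predictor of length $n+O(\log n)$.

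## 7 Discussion

We may ask three things of a program that learns $\mathcal C_n$: that it be short, that it be total, and that it provably learn. Any two are attainable.

- Legg's predictor is short and total.
- The program $p[n,D]$ whose deadline never holds has length $O(\log n)$ and provably learns.
- The program $p_{n,B(n)}$ is total and provably learns.

In a fixed $\Sigma_2$-sound theory, the last two requirements together force a length of at least $B(n-O(1))$. Replacing proof by a sound series of experiments, even an infinite one, does not change this.

The constructions also locate the difficulty. Legg's predictor needs only the number of generators that run for ever, because it can afford to be misled by the others for a finite time. A verifier has to be sure that a silent generator will not resume and produce a sequence that the predictor misses. The predictor of Theorem 3.3 supplies this assurance by stating how long a finite output can be, and Theorem 4.3 shows that nothing much shorter will do.

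All of our tests are required to be sound on total programs, and none of our predictors is subject to a time bound. We have not determined the cost when a test may occasionally accept a bad predictor, or for criteria outside the classes covered by Theorem 6.3.
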